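# A Winner-Take-All Complexity Law for Chaotic Prediction with Expandatory Connections

Claude

*Autonomous unpublished manuscript*

**Abstract**— We determine the exponential rate at which a winner-take-all (WTA) network must grow in order to forecast the next $T$ steps of a chaotic signal. The signal comes from any smooth surface diffeomorphism and any ergodic measure with entropy $h>0$ and Lyapunov exponents $\lambda>0>-\chi$. If the competition receives $n\ge2$ nondegenerate inputs, the least number of competing parts is $e^{\gamma_nT}$ on the exponential scale, where
$$\gamma_n=h\Big(1+\frac{\lambda}{n\chi}\Big).$$
Ordinary nearest-prototype competition with constant outputs attains this exponent. No gate with convex cells improves it, even if every part carries a multilayer network of fixed size for each output. In contrast, each generic expandatory connection into the competition saves an exponential factor. In phase spaces of any dimension, we show that polynomial expansions bring the exponent arbitrarily close to the entropy. The law is applied to delay coordinates, to the maximum input of emotional networks, and to the Hénon family.

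*Keywords:* Winner-Take-All; Emotional Neural Networks; Chaotic Time Series; Model Complexity; Entropy.

## 1. Introduction

Lotfi and Akbarzadeh-T. [17] combined WTA competition with the excitatory, inhibitory and expandatory connections of emotional neural networks. They proved universal approximation, tested the model on chaotic series, and argued that competition supplies capacity in place of hidden neurons at low model complexity. Universal approximation does not measure that complexity. How many parts does a chaotic forecast require, and which kind of connection reduces the number?

Earlier work suggests two answers. The first comes from local forecasting. The scaling arguments of Farmer and Sidorowich [12] and Casdagli [8] use round neighborhoods; see also [15, 22], and [19] for prototype networks. A round neighborhood must have radius about $e^{-\lambda T}$ to stay coherent for $T$ steps. An attractor of dimension $D$ therefore needs about $e^{\lambda DT}$ of them. The second answer is Katok's entropy formula [14]: about $e^{hT}$ regions are necessary and sufficient if their shapes are unrestricted.

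Neither count describes an optimized WTA network. Its cells can be very elongated, but they are convex, whereas the sets of states with a common future are curved. We prove that on surfaces the true exponent is
$$\gamma_n=h+\frac{\lambda D-h}{n}. \tag{1}$$
This agrees with the abstract by Young's formula $D=h(1/\lambda+1/\chi)$ [21]. With $n$ inputs, exactly the fraction $1/n$ of the gap between the two classical exponents remains. Extra inputs thus keep helping after the state has been fully reconstructed. To our knowledge, this exponent was not known even for $n=2$.

The closest approximation result is Davydov's [11], which uses thin convex cells to approximate a fixed smooth function. Our cells have the same proportions when $n=2$. Here the target changes with $T$, the measure may be fractal, and the cells must come from one set of prototypes. For $n\ge3$, a convex cell can also meet the state surface in many components, so the lower bound needs a global argument. We obtain it from Davenport–Schinzel sequences [10].

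Section 2 presents the model and the theorems, and Section 3 collects the dynamical tools. Sections 4 and 5 prove the two halves of (1). Section 6 treats higher dimensions, and Section 7 gives case studies.

## 2. The winner-take-all forecaster

### 2.1. Architecture

Let $f$ be a $C^\infty$ diffeomorphism of a smooth manifold $M\subset\mathbb R^N$. Let $\mu$ be a compactly supported ergodic invariant probability measure with entropy $h$. The network observes $p=\Phi(x)$, where $\Phi:M\to\mathbb R^n$ is $C^\infty$. The coordinates of $\Phi$ may be measurements, delayed measurements, or *expandatory connections*, meaning fixed functions of the other inputs.

A network with $m$ parts has prototypes $p_1,\dots,p_m\in\mathbb R^n$. The prototype nearest to $p$ wins, with ties going to the least index. The winner $i$ returns vectors $E_{i,0}(p),\dots,E_{i,T}(p)\in\mathbb R^n$. The forecast at $x$ is *correct* if
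$$|E_{i,t}(\Phi x)-\Phi(f^tx)|\le\varepsilon\qquad(0\le t\le T).$$

Each coordinate of each $E_{i,t}$ is chosen freely from a fixed class $\mathcal E$. We assume only that $\mathcal E$ contains the constants and has finite pseudo-dimension. Examples are polynomials of bounded degree, the difference of an excitatory and an inhibitory logistic unit, and any fixed architecture of logistic or piecewise polynomial units [13].

Let $m(T,\varepsilon,\delta)$ be the least number of parts that gives a correct forecast with probability at least $1-\delta$. Define $m_{\rm conv}(T,\varepsilon,\delta)$ in the same way, but allow any partition of $\mathbb R^n$ into convex cells as the gate. This includes biased linear scores, hierarchical competitions and oblique decision trees. Clearly $m_{\rm conv}\le m$.

### 2.2. The complexity law

Suppose that $\dim M=2$ and $h>0$. By Ruelle's inequality the Lyapunov exponents satisfy $\lambda>0>-\chi$. Almost every $x$ then lies on a smooth stable curve [4]. Let $\Gamma(s)$ be the image under $\Phi$ of a regular parametrization of this curve, and let $v$ be a tangent vector at $x$ transverse to it.

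**Definition.** The map $\Phi$ is *nondegenerate* if it is injective on a set of full measure and, at almost every $x$,
$$\det(\Gamma',\dots,\Gamma^{(n)})\ne0, \tag{N1}$$
$$\det(\Gamma',\dots,\Gamma^{(n-1)},d\Phi\,v)\ne0. \tag{N2}$$

These conditions do not depend on the parametrization or on $v$. Section 7 verifies them for almost every delay map with $n\ge3$.

**Theorem 1.** *Let $\dim M=2$, $h>0$ and $n\ge2$, and let $\Phi$ be nondegenerate. For every $\delta\in(0,1)$,*
$$\lim_{\varepsilon\to0}\liminf_{T\to\infty}\frac{\log m(T,\varepsilon,\delta)}T=\lim_{\varepsilon\to0}\limsup_{T\to\infty}\frac{\log m(T,\varepsilon,\delta)}T=h\Big(1+\frac{\lambda}{n\chi}\Big).$$
*The same equalities hold for $m_{\rm conv}$. The upper bound uses constant outputs only.*

**Theorem 2.** *Let $M$ be a closed manifold of any dimension, and let $\Phi$ list all monomials of degree at most $q$, including the constant. Fix $\delta\in(0,1)$ and $\sigma>0$. For all sufficiently large $q$, both limits in Theorem 1 lie in $[h,h+\sigma]$.*

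## 3. Dynamical preliminaries

### 3.1. Entropy and local outputs

Let $J$ be an interval of integers and $\mathcal P$ a partition. Write $\mathcal P_J(x)$ for the set of points that visit the same atoms of $\mathcal P$ as $x$ at all times in $J$. Put
$$B_J(x,\varepsilon)=\{y:|\Phi f^ty-\Phi f^tx|\le\varepsilon\text{ for all }t\in J\}.$$
Fix $\sigma>0$. The following bounds hold for all $x$ outside a set whose measure tends to zero as $|J|\to\infty$:
$$\mu(\mathcal P_J(x))\ge e^{-(1+\sigma)h|J|}\quad\text{if $\mathcal P$ is countable with finite entropy}, \tag{2}$$
$$\mu(B_J(x,4\varepsilon))\le e^{-(1-\sigma)h|J|}\quad\text{if }\varepsilon\le\varepsilon(\sigma). \tag{3}$$
Bound (2) follows from the Shannon–McMillan–Breiman theorem [9]. Bound (3) is the Brin–Katok theorem [7] for the shift on the sequences $(\Phi f^tx)_{t\in\mathbb Z}$. That shift has entropy $h$ because $\Phi$ is almost everywhere injective. By invariance, the position of $J$ is immaterial.

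**Lemma 1.** *Fix $\varepsilon$. The correctly forecast states in $\operatorname{supp}\mu$ that belong to one part can be divided into $T^{O(1)}$ groups. Any two states $y,z$ in one group satisfy $z\in B_{[0,T]}(y,3\varepsilon)$.*

*Proof.* Correct outputs lie in a bounded range. Cover this range by finitely many thresholds $\theta$ at spacing $\varepsilon/\sqrt n$. The sets $\{p:E(p)>\theta\}$, with $E\in\mathcal E$, form a class of finite VC dimension, and so does the dual class [1]. By Sauer's lemma, the $O(T)$ sets belonging to one part cut $\mathbb R^n$ into $T^{O(1)}$ regions. Two correct outputs in one region differ by at most $\varepsilon$ at every time. ∎

### 3.2. Stable curves

Assume now the hypotheses of Theorem 1. The next lemma puts standard Pesin theory into the form we need. Part (a) is a version of the Lipschitz regularity of holonomies used in [5, 16].

**Lemma 2.** *Let $0<\sigma<1/(10n)$. There is a compact set $G\subset\operatorname{supp}\mu$, of measure arbitrarily close to one, on which $\Phi$ is bi-Lipschitz and (N1), (N2) hold. It is a finite disjoint union of compact* pieces. *Each piece has smooth local coordinates $(u,s)$ in which the stable curves of its points are graphs $u=g_y(s)$ over a common interval $I$. The map $y\mapsto g_y$ is continuous in $C^{n+1}$. The following hold for $y,y',z$ in one piece.*

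*(a) $\|g_y-g_{y'}\|_{C^n(I)}\le C\,(\min_I|g_y-g_{y'}|)^{1-\sigma}$.*

*(b) For every $\varepsilon>0$ there is $c>0$ such that:*

- *if $d(y,z)\le c$ and $|u(z)-g_y(s(z))|\le ce^{-(1+\sigma)\lambda k}$, then $z\in B_{[0,k]}(y,\varepsilon)$;*
- *if $d(y,z)\le ce^{-(1+\sigma)\chi j}$, then $z\in B_{[-j,0]}(y,\varepsilon)$.*

*(c) For every $\varepsilon>0$ there is a partition $\mathcal P$ of finite entropy, on whose atoms $\Phi$ varies by at most $\varepsilon$, such that, apart from a null set:*

- *if $z\in\mathcal P_{[0,k]}(y)$, then $|u(z)-g_y(s(z))|\le Ce^{-(1-\sigma)\lambda k}$;*
- *if $z\in\mathcal P_{[-j,k]}(y)$ and $f^{-j}y\in G$, then $d(y,z)\le C(e^{-(1-\sigma)\chi j}+e^{-(1-\sigma)\lambda k})$.*

*The pieces and intervals can afterwards be made arbitrarily small, at an arbitrarily small loss of measure.*

*Proof.* We use Lyapunov charts [4, 16]. For small $\eta>0$ there is a measurable function $l\ge1$ with $l(f^{\pm1}x)\le e^\eta l(x)$. Almost every $x$ has a chart centered at $x$, which is a square of radius $1/l(x)$. Chart distances lie between a fixed multiple of $d$ and $l(x)d$. In these charts $f$ is an $\eta$-Lipschitz perturbation of a diagonal map, whose entries have moduli $e^{\lambda\pm\eta}$ and $e^{-\chi\pm\eta}$. The analogous statement holds for $f^{-1}$. The local stable curve $W(x)$ is a $C^\infty$ graph of slope at most one over the second axis.

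Take $\eta\le\sigma\min(\lambda,\chi)/10$ so small that the following rates hold with relative error at most $\sigma/10$, as long as the points remain in the charts.

- Distances grow at rate at most $\lambda$ forward and at most $\chi$ backward.
- A difference vector whose first coordinate dominates keeps this property and expands forward at rate $\lambda$.
- A difference vector whose second coordinate dominates does the same backward, at rate $\chi$.
- Distances along $W(x)$ contract at rate $\chi$.

By Lusin's theorem, choose a compact set $G$ on which $l$ is bounded and the stable curves vary continuously in $C^K$, where $K=\lceil2n/\sigma\rceil$. We also require that $\Phi$ be injective on $G$ and satisfy (N1), (N2) there. Condition (N2) makes $\Phi$ an immersion at each point of $G$, so it is bi-Lipschitz on $G$. Divide $G$ into small pieces, discarding a little measure.

Say that $z$ *follows* $y$ at time $t$ if $f^tz$ lies in the chart at $f^ty$. Suppose this holds for $0\le t\le k$. Compare $z$ with the point of $W(y)$ that has the same second chart coordinate. Forward expansion gives
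$$d(z,W(y))\le Ce^{-(1-\sigma/10)\lambda k}. \tag{4}$$

For (b), suppose that $d(y,z)\le c$ and $|u(z)-g_y(s(z))|\le ce^{-(1+\sigma/4)\lambda k}$. Compare $z$ with the point of $W(y)$ that has the same $s$-coordinate. By induction on $t\le k$, the chart distance from $f^tz$ to $f^ty$ is at most $Cce^{-\eta t}$. For small $c$ this is less than half the chart radius, so the induction continues. This proves the first assertion. The backward growth bound proves the second in the same way.

For (a), let $\Delta=\min_I|g_y-g_{y'}|$, attained at a point $z_0$ of the graph of $g_{y'}$. Let $k$ be maximal with $\Delta\le ce^{-(1+\sigma/4)\lambda k}$, taking $k$ arbitrary if $\Delta=0$. By the preceding paragraph, $z_0$ follows $y$ up to time $k$ within half the chart radius. Every other point of the graph of $g_{y'}$ stays within $C|I|e^{-(1-\sigma/10)\chi t}$ of $z_0$ at time $t$. If $I$ is short, it therefore also follows $y$. Now (4) gives $\|g_y-g_{y'}\|_{C^0}\le C\Delta^{1-\sigma/2}$. The interpolation inequality $\|g\|_{C^n}\le C\|g\|_{C^0}^{1-n/K}\|g\|_{C^K}^{n/K}$ yields (a).

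For (c), let $R(x)$ be the first return time to $G$, which is integrable over $G$. Let $L\ge1$ be a Lipschitz constant of $f$ near $\operatorname{supp}\mu$. Set $\rho(x)=c(Le^{2\eta})^{-R(x)}$ on $G$ and $\rho=c$ elsewhere, with $c$ small. Since $\log\rho$ is integrable, Mañé's lemma [18] gives a partition of finite entropy with $\operatorname{diam}\mathcal P(x)\le\rho(x)$ almost everywhere.

If $y\in G$ and $z\in\mathcal P(y)$, then $z$ follows $y$ until the next return to $G$. Repeating this and applying (4) proves the first assertion. For the second, start at time $-j$. Apply forward or backward expansion to the difference of $y$ and $z$ at time zero, according to which coordinate dominates. ∎

We write $\Gamma_y(s)=\Phi(g_y(s),s)$.

## 4. Construction of an optimal network

An affine function of $n$ inputs can be made constant along a stable curve up to an error of order $n$. Its level sets then track the curve to within $w$ over a length $w^{1/n}$. We arrange prototypes in chains so that the bisectors of consecutive prototypes are such level sets.

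Fix $\varepsilon,\delta$ and a small $\sigma$. Apply Lemma 2 with $\mu(G)>1-\delta/4$, and put
$$\Lambda=\frac{16n}\delta,\qquad \beta=\frac1{100\Lambda},\qquad w=e^{-(1+3\sigma)\lambda T},\qquad \ell=w^{1/n},$$
$$k=\lceil(1+7\sigma)T\rceil,\qquad j=\Big\lceil(1+7\sigma)\frac{\lambda T}{n\chi}\Big\rceil.$$
Implicit constants in this section are independent of $T$, and $T$ is large.

Let $Y$ consist of the points of $G\cap f^jG$ that satisfy (2) for $J=[-j,k]$. Then $\mu(Y)>1-3\delta/4$. By Lemma 2(a,c), two points $y,y'\in Y$ in the same piece and the same atom of $\mathcal P_J$ satisfy
$$d(y,y')=o(\ell),\qquad \|g_y-g_{y'}\|_{C^0}=o(w). \tag{5}$$

### 4.1. Osculating hyperplanes

We work on one piece. Let $\nu(y,s)$ be the unit normal to $\Gamma_y'(s),\dots,\Gamma_y^{(n-1)}(s)$. By (N2), it can be oriented so that its scalar product with $\partial_u\Phi$ is positive. It is a Lipschitz function of the $(n-1)$-jet of $g_y$. Make the pieces so small that, for a unit vector $\nu_*$ and a number $\kappa>0$,
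$$|\nu-\nu_*|\le\beta,\qquad |\nu\cdot\partial_u\Phi-\kappa|\le\beta\kappa.$$
Here $\nu$ ranges over the piece and $I$, and $\partial_u\Phi$ ranges over a neighborhood of the piece.

Tile $\mathbb R^n$ by boxes with one side of length $\Lambda\ell$ parallel to $\nu_*$ and the other sides of length $\ell$. Arrange the boxes in slabs perpendicular to $\nu_*$. Remove from $Y$ the points whose images are within $2n\ell$ of a slab boundary. Averaging over translations shows that some tiling loses at most the fraction $4n/\Lambda=\delta/4$. After doing this on all pieces, we still have $\mu(Y)>1-\delta$.

For each box $Q$ that contains an image of a point of $Y$ in this piece, choose such a point $x$. Let $Y_Q$ consist of the points $y\in Y$ in the piece for which $\Phi y$ lies in the slab of $Q$ and $|\Phi y-\Phi x|\le2\Lambda\ell$. These points satisfy $d(x,y)=O(\ell)$. With $s_0=s(x)$, define
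$$U(y)=g_y(s_0),\qquad \nu_y=\nu(y,s_0),\qquad A_y(p)=\nu_y\cdot(p-\Gamma_y(s_0)).$$
The function $A_y\circ\Gamma_y$ and its first $n-1$ derivatives vanish at $s_0$. Hence
$$A_y(\Phi y)=O(\ell^n)=O(w). \tag{6}$$

For $y,y'\in Y_Q$ we have
$$A_y(p)-A_{y'}(p)=\nu_y\cdot\big(\Gamma_{y'}(s_0)-\Gamma_y(s_0)\big)+(\nu_y-\nu_{y'})\cdot\big(p-\Gamma_{y'}(s_0)\big).$$
Write $\Delta=U(y')-U(y)$. The first term is within $\beta\kappa|\Delta|$ of $\kappa\Delta$. If $|p-\Phi x|\le4\Lambda\ell$, Lemma 2(a) bounds the second term by $O(\ell|\Delta|^{1-\sigma})$. Since $\ell w^{-\sigma}\to0$, for these $p$ we obtain
$$|A_y(p)-A_{y'}(p)-\kappa\Delta|\le2\beta\kappa\max(|\Delta|,w). \tag{7}$$
In particular, (6) and (7) give $\kappa|U(y)-U(x)|\le3\Lambda\ell$ on $Y_Q$.

### 4.2. The prototypes

Choose a maximal subset $\{y_i\}$ of $Y_Q$ that contains $x$ and whose $U$-values are at least $w$ apart. Index it by consecutive integers in increasing order of $U$, with $y_0=x$. Abbreviate the associated quantities by $U_i,\nu_i,A_i$.

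Starting with $p_0=\Phi x$, define prototypes in both directions by
$$p_{i+1}-p_i=t_i\nu_i,\qquad A_i(p_i)=0.$$
Going forward, $t_i=-A_{i+1}(p_i)/(\nu_i\cdot\nu_{i+1})$. Going backward, $t_i=A_i(p_{i+1})$. Thus (7) gives
$$|t_i-\kappa(U_{i+1}-U_i)|\le3\beta\kappa(U_{i+1}-U_i). \tag{8}$$
Summing (8) shows inductively that the chain stays within $4\Lambda\ell$ of $\Phi x$, as required in (7). The output of $p_i$ is the constant forecast $(\Phi f^ty_i)_{0\le t\le T}$. The network consists of all these chains.

Each $y\in Y_Q$ has a *matching index* $i$, meaning one with $|U(y)-U_i|<w$. By (8),
$$|p_i-\Phi x-\kappa(U_i-U_0)\nu_*|\le12\beta\Lambda\ell.$$
By (6) and (7),
$$|\nu_*\cdot(\Phi y-\Phi x)-\kappa(U(y)-U_0)|\le8\beta\Lambda\ell+O(w).$$
So a matching prototype lies within $\ell$ of the orthogonal projection of $\Phi y$ onto the line $\Phi x+\mathbb R\nu_*$. Two facts follow.

1. Every prototype of the chain lies in the slab of $Q$, within $(\Lambda+1)\ell$ of $\Phi x$.
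2. Every point of $\Phi(Y)$ is within $n\ell$ of a prototype of its own box.

### 4.3. Correctness and size

Let $y\in Y$. Its winner is within $n\ell$ of $\Phi y$. Different pieces have disjoint compact images, so the winner was built for the piece containing $y$. It also lies in the same slab as $\Phi y$. By fact 1, the winner is a prototype $p_i$ of a box $Q$ with $y\in Y_Q$.

We claim that $|U(y)-U_i|=O(w)$.

Suppose first that $\Delta=U(y)-U_i>w$. A matching index is then larger than $i$. So $p_{i+1}$ exists and $U_{i+1}-U_i\le\Delta+w$. Since $p_i$ wins against $p_{i+1}$, equations (6)–(8) give
$$(1-2\beta)\kappa\Delta-O(w)\le A_i(\Phi y)\le\frac{t_i}2\le\frac{1+3\beta}2\kappa(\Delta+w).$$
Thus $\Delta=O(w)$.

Suppose instead that $U_i-U(y)>w$. Then $p_{i-1}$ exists and $U(y)-U_{i-1}<w$. By (6) and (7), $A_{i-1}(\Phi y)\le O(w)$. Since $p_i$ wins against $p_{i-1}$, we also have $A_{i-1}(\Phi y)\ge t_{i-1}/2>0$. Now (8) gives $U_i-U_{i-1}=O(w)$, and (6), (7) give $U_{i-1}-U(y)\le O(w)$. This proves the claim.

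Lemma 2(a) now yields
$$|u(y)-g_{y_i}(s(y))|=O(w^{1-\sigma})=o(e^{-(1+\sigma)\lambda T}).$$
Also $d(y,y_i)=O(\ell)$. By Lemma 2(b), the forecast is correct throughout $Y$.

By (5), each atom of $\mathcal P_{[-j,k]}$ contributes at most one $y_i$ to any chain, and contributes to only $O(1)$ chains. By (2), at most $e^{(1+\sigma)h(j+k+1)}$ atoms meet $Y$. Therefore
$$\limsup_{T\to\infty}\frac{\log m(T,\varepsilon,\delta)}T\le(1+\sigma)(1+7\sigma)\gamma_n.$$
Letting $\sigma\to0$ proves the upper bound.

## 5. Optimality among all convex gates

### 5.1. Cells cannot alternate along a stable curve

**Lemma 3.** *If the pieces and intervals are small enough, there is $c>0$ with the following property. Let $y\in G$ and $0<\ell\le1$. Let $s_0<\dots<s_{n+1}$ be points of $I$ with consecutive gaps at least $\ell$, and suppose that $|z_i-\Gamma_y(s_i)|\le c\ell^n$. Then the convex hull of the even-indexed $z_i$ meets the convex hull of the odd-indexed $z_i$.*

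*Proof.* Otherwise there is an affine function $A(p)=a\cdot p+b$, with $|a|=1$, such that $(-1)^iA(z_i)\ge0$. The function $\varphi=A\circ\Gamma_y$ then satisfies $(-1)^i\varphi(s_i)\ge-c\ell^n$.

Fix $1\le r\le n$. The coefficients of a divided difference of order $r$ alternate in sign and have modulus at most $\ell^{-r}$. Hence
$$(-1)^{i+r}\varphi[s_i,\dots,s_{i+r}]\ge-(r+1)c\qquad(i=0,1).$$
Both divided differences are values of $\varphi^{(r)}/r!$. By continuity, $|\varphi^{(r)}|\le(r+1)!\,c$ somewhere in $I$. The $C^{n+1}$ bound on $\Gamma_y$ gives
$$|a\cdot\Gamma_y^{(r)}(s(y))|\le(n+1)!\,c+C|I|\qquad(1\le r\le n).$$
For small $c$ and $|I|$, this contradicts (N1), which holds uniformly on the compact set $G$. ∎

We also use the theorem of Davenport and Schinzel [10]. Consider a sequence on $q$ symbols with no two adjacent terms equal and no alternating subsequence $a,b,a,b,\dots$ of length $n+2$, where $a\ne b$. For every $\sigma>0$, its length is at most $C_{n,\sigma}q^{1+\sigma}$.

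### 5.2. Counting the parts

Fix $\alpha\in(0,1)$, and take $\sigma$ sufficiently small in terms of $1-\alpha$. Constants in $O(\sigma)$ below depend only on $h,\lambda,\chi,n$. Take $\varepsilon\le\varepsilon(\sigma)$ as in (3), and apply Lemmas 2 and 3 with $\mu(G)>1-(1-\delta)/4$. Set
$$k=\lfloor\alpha T\rfloor,\qquad \ell=e^{-(1-2\sigma)\lambda k/n},\qquad \tau=\frac{\log(1/\ell)}\chi,$$
$$j=\lceil(1+2\sigma)\tau\rceil,\qquad j'=\lfloor(1-\sigma)\tau\rfloor.$$

Consider a convex gate with $m$ parts whose forecast is correct with probability at least $1-\delta$. Keep the correctly forecast points of $G\cap f^jG$ that satisfy

- (2) for the windows $[0,k]$ and $[-j,k]$;
- (3) for the windows $[0,k]$, $[-j',k]$ and $[-j',T]$.

Their measure is at least $(1-\delta)/2-o(1)$. Restrict them to the piece carrying the most measure. The resulting set $Y$ has measure at least some $c_0>0$ independent of $T$.

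A *strip* is a nonempty intersection of $Y$ with an atom of $\mathcal P_{[0,k]}$. A *tile* is a nonempty intersection of a strip with a set $\{i\ell\le s<(i+1)\ell\}$, where $i\in\mathbb Z$. Call a tile *mixed* if its points belong to at least two parts.

**Step 1: there are many mixed tiles.** By Lemma 2(c), each strip lies within $o(\ell^n)$ of the stable curve of any of its points. Each tile therefore has diameter $O(\ell)$. By Lemma 2(b) and the choice of $\mathcal P$, it lies in $B_{[-j',k]}(y,\varepsilon)$ for each of its points $y$. So every tile has measure at most
$$e^{-(1-\sigma)h(j'+k)}=e^{-(\alpha\gamma_n-O(\sigma))T}. \tag{9}$$

An atom of $\mathcal P_{[-j,k]}$ meets $Y$ in a set of diameter $o(\ell)$, and hence meets at most two tiles. By (2), the number of tiles is at most $2e^{(1+\sigma)h(j+k+1)}$.

By Lemma 1, an unmixed tile is covered by $T^{O(1)}$ balls $B_{[-j',T]}(y,3\varepsilon)$ with $y\in Y$. By (3), the total measure of unmixed tiles is at most
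$$T^{O(1)}e^{(1+\sigma)h(j+k)-(1-\sigma)h(j'+T)}=T^{O(1)}e^{-((1-\alpha)h-O(\sigma))T},$$
which tends to zero. Together with (9), this shows that there are at least $e^{(\alpha\gamma_n-O(\sigma))T}$ mixed tiles.

**Step 2: a strip needs almost as many parts as it has mixed tiles.** Suppose a strip has $H$ mixed tiles. Retain at least $H/2$ of them whose indices $i$ have the same parity. In increasing order of $s$, choose one point from each retained tile so that consecutive points belong to different parts. This is possible because the tiles are mixed.

The chosen $s$-coordinates are at least $\ell$ apart, and the images of the points lie within $o(\ell^n)$ of one curve $\Gamma_y$. By Lemma 3, two disjoint convex cells cannot alternate over $n+2$ of these points. The Davenport–Schinzel bound shows that the strip meets at least $cH^{1-\sigma}$ parts. Since $H=O(1/\ell)$, this is at least $He^{-O(\sigma)T}$.

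**Step 3: a part meets few strips.** Take one of the groups in Lemma 1 that meets $Y$, and fix a point $y\in Y$ in it. Every atom of $\mathcal P_{[0,k]}$ meeting the group lies in $B_{[0,k]}(y,4\varepsilon)$. By (2) and (3), at most $e^{2\sigma h(k+1)}$ of these atoms meet $Y$. Hence one part meets at most $T^{O(1)}e^{O(\sigma)T}$ strips.

Now count the pairs consisting of a strip and a part that meets it. Steps 1–3 give
$$\liminf_{T\to\infty}\frac{\log m_{\rm conv}(T,\varepsilon,\delta)}T\ge\alpha\gamma_n-O(\sigma)\qquad(\varepsilon\le\varepsilon(\sigma)).$$
Let $\varepsilon\to0$, then $\sigma\to0$, and finally $\alpha\to1$. With Section 4, this proves Theorem 1. ∎

## 6. Polynomial expansions in arbitrary dimension

We prove Theorem 2. By Lemma 1 and (3), a network with $m$ parts is correct on a set of measure at most $mT^{O(1)}e^{-(1-\sigma')hT}+o(1)$, for any $\sigma'>0$ and all small $\varepsilon$. This gives the lower bound.

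The upper bound uses Taylor approximation in the spirit of Yomdin [20]. We also need the theorem of Ben Ovadia and Rodriguez-Hertz [6] that, for almost every $x$,
$$\lim_{r\to0}\limsup_{T\to\infty}-\frac1T\log\mu\{y:d(f^tx,f^ty)\le e^{-rT},\ 0\le t\le T\}=h.$$
Fix a sufficiently small $r>0$ and put $\rho=e^{-rT}$. By Egorov's theorem and a maximal separated set, there is a set $Y$ of measure greater than $1-\delta/2$ that is covered by $e^{(h+\sigma)T}$ sets. Within each of these sets, orbits stay $O(\rho)$-close up to time $T$.

Extend $f$ to a smooth compactly supported map $F:\mathbb R^N\to\mathbb R^N$ with Lipschitz constant at most $L$, where $L\ge2$. The chain rule and induction give $\|D^aF^t\|\le C_aL^{at}$ for each $a\ge1$. Let
$$\tau=\lfloor rT/(2\log L)\rfloor,\qquad S=\lfloor T/\tau\rfloor.$$
Then $S$ is bounded independently of $T$. Choose $a$, also independent of $T$, with $L^T\rho^{a/2}=o(\rho)$. For $c\in\rho\mathbb Z^N$, let $P_c$ be the Taylor polynomial of $F^\tau$ at $c$ of degree $a-1$. At distance $O(\rho)$ from $c$, its error is $O(\rho^{a/2})$.

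An *itinerary* of $x$ is a sequence $(c_0,\dots,c_S)$ obtained as follows. Start with $x_0=x$, let $c_i$ be any nearest lattice point to $x_i$, and set $x_{i+1}=P_{c_i}(x_i)$. The accumulated error is $o(\rho)$, so $|c_i-f^{i\tau}x|=O(\rho)$.

Consequently $Y$ has only $O(e^{(h+\sigma)T})$ itineraries. Points with a common itinerary remain within $O(L^\tau\rho)=O(\rho^{1/2})$ of each other up to time $T$. Give each of these itineraries one part, whose constant output is the observed orbit of one point having that itinerary.

Give this part the score
$$\sum_{i=0}^S\theta^i\Big(c_i\cdot P_{c_{i-1}}\circ\dots\circ P_{c_0}(x)-\tfrac12|c_i|^2\Big).$$
This is a polynomial of degree at most $a^S$, so it is affine in the inputs once $q\ge a^S$. For $x\in Y$ and all sufficiently small $\theta>0$, a highest-scoring part maximizes the successive brackets lexicographically. By induction on $i$, it is then an itinerary of $x$. One choice of $\theta$ works outside a set of measure $\delta/2$.

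Finally, write the inputs as $(p,1)$ and the scores as $v_i\cdot p+b_i$. For a large constant $R$, the prototypes
$$\big(v_i,\ 1+\sqrt{R-2b_i-|v_i|^2}\big)$$
have squared distances $|p|^2+R-2(v_i\cdot p+b_i)$ from the input. They therefore select the same winner. ∎

## 7. Case studies

Throughout this section, $\dim M=2$ and $h>0$.

### 7.1. Delay coordinates

**Proposition 1.** *Let $n\ge3$ and let $\psi_0$ be smooth. For Lebesgue-almost every polynomial $\psi_1$ of degree at most $n(n+1)$, the delay map*
$$\Phi=(\psi,\psi\circ f^{-1},\dots,\psi\circ f^{-(n-1)}),\qquad\psi=\psi_0+\psi_1,$$
*is nondegenerate.*

*Proof.* Almost every $x$ is nonperiodic and has a stable curve. Fix such an $x$. By Hermite interpolation, the $n$-jets of $\psi$ at $x,\dots,f^{-(n-1)}x$ can be prescribed independently. The determinants in (N1) and (N2) are therefore nonzero polynomials in the coefficients of $\psi_1$.

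Injectivity follows as in the probabilistic Takens theorem [3]. For $y\ne x$, the $n$ edges $\{f^{-i}x,f^{-i}y\}$ form a forest. So the affine map $\psi_1\mapsto\Phi(x)-\Phi(y)$ is onto $\mathbb R^n$. Its zeros form a submanifold of codimension $n>2$ in the pairs $(\psi_1,y)$, and the projection of this submanifold to the $\psi_1$-space is null. Fubini's theorem completes the proof. ∎

Thus (1) holds for almost every scalar observation of every such system, with any window length $n\ge3$.

### 7.2. One expandatory connection

The thalamic input of the classical emotional learning model is the maximum of the stimuli [2]. It behaves differently from a generic smooth expansion.

**Proposition 2.** *Let $\Phi$ be nondegenerate with $n$ coordinates.*

*(a) For almost every polynomial $e$ of degree at most $n+1$, appending $e(p)$ to the inputs lowers the exponent from $\gamma_n$ to $\gamma_{n+1}$.*

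*(b) Appending $\max_ip_i$ leaves the exponent equal to $\gamma_n$.*

*Proof.* For (a), $\Phi$ is almost everywhere an immersion, so the $(n+1)$-jet of $e\circ\Phi$ at such a point can be prescribed freely. In both new determinants, the cofactor of the last entry is the old determinant (N1). Each is therefore a nonzero linear function of $e$, and Fubini's theorem applies.

For (b), divide $\mathbb R^n$ into $n$ convex regions according to the first index attaining the maximum. The expansion is linear on each region. Hence $m$ convex cells in the expanded space give at most $nm$ convex cells in $\mathbb R^n$, and the lower bound is unchanged. For the upper bound, give all prototypes the same last coordinate. ∎

### 7.3. The Hénon family

**Proposition 3.** *Let $f(x,y)=(1-ax^2+y,\,bx)$ with $ab\ne0$. For every compactly supported ergodic measure of positive entropy, both $(x,y)$ and $(x,y,x^2)$ are nondegenerate inputs.*

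*Proof.* Stable curves of this map are analytic. Their conditional measures have no atoms, since $h>0$ [16]. Isolated zeros of the determinants therefore carry no measure.

For the first input map, (N2) always holds. For the second, it holds wherever the stable tangent is not vertical. Condition (N1) is the nonvanishing of a Wronskian. So if either condition fails identically on a stable curve, that curve satisfies a nontrivial relation
$$c_0+c_1x+c_2y+c_3x^2=0. \tag{10}$$

Suppose this happens on a set of positive measure. By recurrence, an arc of such a curve has infinitely many forward images satisfying relations of the form (10). The arc lies in a line or a parabola, so it can be parametrized by polynomials. Write its $k$th image as $(X_k,bX_{k-1})$. Then
$$X_{k+1}=1-aX_k^2+bX_{k-1}.$$
The degrees cannot decrease forever, and two consecutive polynomials cannot both be constant. Thus $\deg X_k\ge\max(1,\deg X_{k-1})$ for some $k$, after which the degrees double at every step. For large $k$, the polynomials $1,X_{k-1},X_k,X_k^2$ have distinct degrees. This contradicts (10). ∎

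Area-preserving Hénon maps have $\lambda=\chi$, which gives the following exponents.

| Gate | Exponent |
|---|---|
| Cover by round neighborhoods of radius $e^{-\lambda T}$ | $2h$ |
| Optimal WTA on $(x,y)$ | $3h/2$ |
| Optimal WTA on $(x,y,\max(x,y))$ | $3h/2$ |
| Optimal WTA on $(x,y,x^2)$ | $4h/3$ |
| Regions of unrestricted shape | $h$ |

## 8. Conclusion

For chaotic surface maps, the optimal size of a WTA forecaster is determined, on the exponential scale, by the entropy, the two Lyapunov exponents and the number of inputs to the competition. Adding a fixed number of hidden neurons behind each output does not change the exponent. Adding one generic expandatory connection to the competition lowers it by $h\lambda/(\chi n(n+1))$.

These results concern the size of the best network that forecasts the whole path directly. They do not address training, iterated one-step models, or forecasts of the terminal value alone. In phase spaces of dimension above two, we have identified the limiting exponent under polynomial expansion, but the exact exponent for a fixed number of inputs remains open.
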